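# The p-Norm Proximal Operator in Triply Logarithmically Many Map-Reduce Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed solvers for convex graph distances evaluate the proximal operator of a p-norm in their innermost loop. Moharrer et al. compute it to accuracy $\varepsilon$ in $O(\log\frac1\varepsilon)$ map-reduce rounds, with an error bound that carries a data-dependent factor. Newton's method takes $O(\log\log\frac1\varepsilon)$ rounds after a data-dependent initial phase. We give a deterministic algorithm that, for every fixed $p>1$, reaches relative accuracy $\varepsilon$ on every input in $\log_2\log_2\log_2\frac1\varepsilon+O(1)$ rounds. Unless the dimension is extremely large, each link carries only $O(\log\frac1\varepsilon)$ bits over the whole execution. For $p\neq2$, we prove that this number of rounds is optimal up to an additive constant among all algorithms, even randomized ones, that send so few bits. More generally, when $\varepsilon$ is inverse polynomial in the dimension, any fixed number $r$ of rounds costs $\Theta\big((\log\frac1\varepsilon)^{(2^r+1)/(2^r-1)}\big)$ bits per link.**

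***Index Terms*—Proximal Operators, Graph Distances, Map-Reduce, Communication Complexity**

## I. Introduction

Bento and Ioannidis [1] compare two graphs with adjacency matrices $\boldsymbol A,\boldsymbol B$ by minimizing $\|\boldsymbol{AP}-\boldsymbol{PB}\|_p$, plus a linear term, over doubly stochastic matrices $\boldsymbol P$. Moharrer, Gao, Wang, Bento, and Ioannidis [2] distribute this computation through two nested loops of the Alternating Direction Method of Multipliers (ADMM). The only step of their inner loop that needs communication is, after normalization,

$$\hat{\boldsymbol u}=\arg\min_{\boldsymbol u\in\mathbb R^d}\ \|\boldsymbol u\|_p+\tfrac12\|\boldsymbol u-\boldsymbol w\|_2^2, \tag{1}$$

where the coordinates of $\boldsymbol w\in\mathbb R^d_+$ reside on different processors. Their main guarantee [2, Thm. IV.3] is that $k$ rounds of bisection yield

$$\|\boldsymbol u-\hat{\boldsymbol u}\|_p\le \|\boldsymbol w\|_q^{1/(p-1)}\,\|\boldsymbol w\|_p\,2^{-k},\qquad \tfrac1p+\tfrac1q=1. \tag{2}$$

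Every round synchronizes the whole cluster, so we ask how many rounds Prob. (1) really requires. Message sizes must be counted too, since otherwise one round could collect all of $\boldsymbol w$. Writing $b=\lceil p\log_2(4/\varepsilon)\rceil$, our results are the following.

- We attain error $\varepsilon\|\boldsymbol w\|_p$ in $\log_2\log_2 b+O(1)$ rounds. The factor $\|\boldsymbol w\|_q^{1/(p-1)}$ of Eq. (2) disappears, and all constants are absolute.
- We trade rounds for bits. For a fixed number $r$ of rounds, the cost per link is $O(b^{(2^r+1)/(2^r-1)})$, up to a term involving $\log\log d$. For one, two, and three rounds this is $b^3$, $b^{5/3}$, and $b^{9/7}$.
- We prove a matching lower bound for every $p\in(1,\infty)\setminus\{2\}$. It allows randomization and arbitrary messages.

| Method | Rounds for error $\varepsilon\Vert\boldsymbol w\Vert_p$ | Traffic per link |
|---|---|---|
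| Bisection [2] | $\log_2\frac1\varepsilon+\frac{1}{p-1}\log_2\Vert\boldsymbol w\Vert_q$ | $O(1)$ reals per round |
| Dual Newton [6] | $O(\log\log\frac1\varepsilon)$ + data-dependent term | $O(1)$ reals per round |
| Theorem IV.1 | $\log_2\log_2\log_2\frac1\varepsilon+O(1)$ | $O(\log\frac1\varepsilon)$ bits in total |
| Theorem IV.2 | at least $\log_2\log_2\log_2\frac1\varepsilon-O(1)$ | if $O(\log\frac1\varepsilon)$ bits in total |

Table I: Guarantees for fixed $p\ne2$ and $\varepsilon=d^{-\Theta(1)}$.

Sec. II discusses earlier work, and Sec. III fixes the model. The algorithm and both theorems appear in Sec. IV. Sec. V counts the bits sent, and Sec. VI concludes. The remaining proofs are in the appendices.

## II. Related Work

**Proximal Operators.** Liu and Ye [3] reduce Prob. (1) to a scalar equation and solve it by bisection. Moharrer et al. [2] parallelize this method and prove Eq. (2). We start from the same equation. Sra [4] treats mixed norms, and Barbero and Sra [5] use a projected Newton method. The fastest convergence guarantee we know of is due to Won, Lange, and Xu [6], for the equivalent problem of projecting onto a norm ball. Their dual Newton method converges quadratically after a damped phase whose bound depends on the data. None of these works bounds communication in bits.

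**Communication in Optimization.** Tsitsiklis and Luo [7] initiated the study of how many bits are needed to minimize a sum of convex functions; see [8] for more recent results. Their protocols already encode a quantity relative to an earlier value, as ours does. Assadi, Karpov, and Zhang [9] prove round–communication tradeoffs for planar linear programming by asking two parties to intersect their curves. Our lower bound also uses an intersection problem. Our curves are analytic, however, so their pieces cannot be chosen independently, and we need a different argument.

**Root Finding and Adaptivity.** Interpolation and gradually increasing precision are classical devices in root finding [10]. Our one-round cost reflects the metric entropy of analytic functions [11]. The exponent $1/(2^r-1)$ is familiar from finding a maximum in $r$ rounds of comparisons [12], [13].

**Gaussian Processes.** Our hard inputs come from the Gaussian process with hyperbolic secant covariance, which arises in the study of random polynomials [14]. Its link to the Cauchy determinant is well known [15]. We also use Royen's correlation inequality [16], [17].

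## III. Technical Preliminary

### A. Map-Reduce Rounds and Load

The $d\ge2$ processors are the leaves of a binary tree of height $h$, and leaf $i$ stores $w_i$. The root, called the *driver*, stores no data. The hypercube reduce of [2] gives a balanced tree, with $h=\lceil\log_2d\rceil$.

In one *round*, each non-root node hears from its children, if any, and sends a binary message to its parent. The driver then broadcasts a message. Nodes remember earlier rounds, and messages are self-delimiting. After the last round, leaf $i$ outputs $u_i$. The *load* is the worst-case number of bits crossing a link, summed over all rounds. As in [2], local scalar computations are treated as exact.

All nodes know $p,\varepsilon,d,h$, and a bound $R>0$ with $R\ge\|\boldsymbol w\|_p$. The goal is

$$\|\boldsymbol u-\hat{\boldsymbol u}\|_p\le\varepsilon R. \tag{3}$$

The algorithm of [2] opens with a reduce that computes $R=\|\boldsymbol w\|_p$. If no bound is available, we add the same preliminary round, in which a floating-point estimate within a constant factor suffices. Throughout,

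$$b=\Big\lceil p\log_2\frac4\varepsilon\Big\rceil,\qquad L=\lceil\log_2 2h\rceil,\qquad \beta=b^{1/(2^r-1)},\qquad r_0=\lceil\log_2\log_2 2b\rceil. \tag{4}$$

On a balanced tree, $L=\log_2\log_2d+O(1)$.

### B. The Scalar Equation

For $s>0$, let $u_i(s)\in[0,w_i]$ be the unique solution of

$$u+(u/s)^{p-1}=w_i. \tag{5}$$

**Theorem III.1** (Liu and Ye [3]; see [2, Thm. IV.2]). *If $\|\boldsymbol w\|_q\le1$, then $\hat{\boldsymbol u}=\boldsymbol0$. Otherwise $\hat{\boldsymbol u}=\boldsymbol u(s^*)$, where $s^*$ is the unique positive solution of $\|\boldsymbol u(s)\|_p=s$.*

Signed inputs and a general ADMM penalty reduce to Prob. (1) by sign changes and scaling [2, Lemma B.4]. Both operations preserve relative error.

## IV. Main Results

### A. A Parallel Proximal Operator with Few Rounds

We search for $s^*$ on a logarithmic scale. Let $N$ be the least power of two with $N\ge8b$, and define

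$$s(t)=\frac{\varepsilon R}{4}e^{t/(8p)},\qquad F_i(t)=\Big(\frac{u_i(s(t))}{s(t)}\Big)^p,\qquad D_i=-F_i',$$

$$\sigma_i=D_i+2^{-b-6}\Big(F_i+\frac1d\Big). \tag{6}$$

Let $F,D,\sigma$ be the sums of these functions over $i$. Since $F(t)\le(R/s(t))^p$, we have $F\le2^b$ on $[0,N]$ and $F(N)\le1$. Our target is

$$t^*=\min\{t\in[0,N]:F(t)\le1\}.$$

The function $F$ may be almost flat near $t^*$, so an estimate with a few correct leading bits can be useless. We therefore measure errors relative to the regularized slope $\sigma$. Slopes add over subtrees, so such errors remain controlled during a reduce.

**Algorithm 1** Rounded Reduce at point $t$ with precision $m\ge L$

1. Leaf $i$ sets $(X,Y)\leftarrow(F_i(t),\sigma_i(t))$. Every other node sets $(X,Y)$ to the sum of the pairs sent by its children.
2. Each non-root node sets $k\leftarrow\lfloor\log_2Y\rfloor$, rounds $X$ and $Y$ down to multiples of $2^{k-m}$, and sends them to its parent using the encoding of Lemma V.1.
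3. The driver returns $\tilde F(t)\leftarrow X$.

The driver maintains an interval $I\ni t^*$. Suppose that the endpoints of $I$ lie in $\delta\mathbb Z$ and that $\tilde F$ is defined on $I\cap\delta\mathbb Z$. A local binary search finds grid points $t,t+\delta\in I$ such that

$$\big(t=\min I\ \text{ or }\ \tilde F(t)>1\big)\quad\text{and}\quad\big(t+\delta=\max I\ \text{ or }\ \tilde F(t+\delta)\le1\big). \tag{7}$$

The operation Shrink$(\delta)$ broadcasts the position of $t$ in $I$ and replaces $I$ by $I\cap[t-\delta,t+2\delta]$.

**Algorithm 2** $p$-norm Proximal Operator

1. Set $I\leftarrow[0,N]$ and $r\leftarrow\min(r,r_0)$, and compute $\beta$ from Eq. (4).
2. *(Optional coarse round.)* Let $\delta$ be the least power of two with $\delta\ge\sqrt b$. In one reduce, run Alg. 1 with $m=L+2$ at all points of $I\cap\delta\mathbb Z$. Call Shrink$(\delta)$.
3. **For** $j=1,\dots,r$:
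   - Set $a_j\leftarrow\lceil\alpha_j\rceil+3$, where $\alpha_j=2^{j-r}\,b\,\beta^{\,2-2^{r-j+1}}$.
   - If $j=1$, cut $I$ into pieces of length $\frac12$ and set $n\leftarrow a_1+4$. Otherwise, keep $I$ as one piece and set $n\leftarrow\lceil2(a_j+4)/a_{j-1}\rceil$.
   - In one reduce, run Alg. 1 with $m=2a_j+L+8$ at $n$ equally spaced points of each piece, endpoints included.
   - The driver extends $\tilde F$ to each piece by polynomial interpolation and calls Shrink$(2^{-a_j})$.
4. Leaf $i$ returns $u_i(s(\min I))$.

Note that $4\le a_1\le\dots\le a_r=b+3$ and $a_1=O(\beta)$. Intuitively, once $a_{j-1}$ bits of $t^*$ are known, each interpolation point contributes on the order of $a_{j-1}$ more. Reaching $a_j$ bits thus takes about $a_j/a_{j-1}$ values of $a_j$ bits each, and the schedule balances these costs.

**Theorem IV.1.** *Let $p\in(1,\infty)$, $\varepsilon\in(0,1)$, and $r\ge1$. For every $\boldsymbol w\in\mathbb R_+^d$ with $\|\boldsymbol w\|_p\le R$, the output of Alg. 2 satisfies Eq. (3). Moreover, with absolute implied constants:*

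*(a) without the coarse round, it uses at most $r$ rounds and has load $O(b\beta^2+b\beta L)$;*

*(b) with the coarse round, it uses at most $r+1$ rounds and has load $O(b\beta^2+\sqrt b\,\beta L)$.*

*In particular, $\lceil\log_2\log_22b\rceil+1$ rounds suffice with load $O(b+\sqrt b\,L)$.*

We prove accuracy in Appendix A and bound the load in Sec. V.

### B. Optimality

**Theorem IV.2.** *Fix $p\in(1,\infty)\setminus\{2\}$ and $\alpha>0$. There is a $c>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $r\ge1$. Let $R=\varepsilon^{-1/2}$, and let each of the two subtrees below the driver have at least $\varepsilon^{-\alpha}$ leaves. Every $r$-round algorithm, possibly using shared randomness, that achieves Eq. (3) with probability at least $2/3$ on each input has load at least*

$$c\,b\beta^2=c\,b^{(2^r+1)/(2^r-1)}.$$

*This holds even if all $w_i$ are multiples of $2^{-b}$ in $[0,1]$.*

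Appendix B contains the proof. Some restrictions of this kind are needed: one round with load $O(b)$ suffices on such inputs if $d$ is bounded or if $p=2$. Together, the theorems give the following.

**Corollary IV.3.** *Fix $p\in(1,\infty)\setminus\{2\}$, let the tree be balanced, and let $\varepsilon=d^{-\Theta(1)}$. For each fixed $r$, the optimal worst-case load in $r$ rounds is $\Theta(b^{(2^r+1)/(2^r-1)})$. With unrestricted rounds it is $\Theta(b)$, and attaining load $O(b)$ takes $\log_2\log_2b\pm O(1)$ rounds.*

*Proof.* Here $L=O(\log b)$, so the terms containing $L$ in Theorem IV.1 are dominated, in (a) for fixed $r$ and in (b) for all $r$. Conversely, if the load is at most $Cb$, then Theorem IV.2 gives $\beta^2\le C/c$. Hence $2^r=\Omega(\log b)$. □

## V. Parallel Complexity

Consecutive values of $F$ differ by an amount controlled by $\sigma$, which is also the scale at which we round. This makes all messages but the first one short.

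**Lemma V.1.** *For $t\in[0,N]$ and $m\ge L$, Alg. 1 returns a value with*

$$|\tilde F(t)-F(t)|\le h2^{-m}\sigma(t). \tag{8}$$

*Each of its messages can be encoded in $O(b+m)$ bits. If Alg. 1 was run earlier at a point $t_0$, with any precision at least $L$, then $O(m+|t-t_0|)$ bits suffice.*

We prove the lemma in Appendix C. Within a round, we list the points in increasing order and encode each relative to its predecessor. The first is encoded relative to the nearest point of the previous round, which lies within distance $\frac12$. Thus, apart from a one-time cost of $O(b)$, a round with $P$ points costs $O(Pm+|I|)$ bits per link. This also covers its broadcast, which has $O(1+\log(|I|/\delta))$ bits. The rounds contribute as follows.

- The coarse round costs $O(b+\sqrt b\,L)$.
- Round $j=1$ costs $O(|I|\,\beta(\beta+L))$. Here $|I|=O(\sqrt b)$ after a coarse round, and $|I|=O(b)$ without one.
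- Round $j\ge2$ has $n\le5a_j/a_{j-1}$ points. It costs $O(c_j+L\sqrt{c_j})$, where $c_j=a_j^2/a_{j-1}$.

We have $\alpha_j^2/\alpha_{j-1}=2^{j-r+1}b\beta^2$, as well as $a_j\le\alpha_j+4$ and $a_{j-1}\ge\max(4,\alpha_{j-1})$. Therefore

$$c_j\le2^{j-r+2}b\beta^2+8.$$

As $r\le r_0=O(\sqrt b)$, it follows that $\sum_jc_j=O(b\beta^2)$ and $\sum_j\sqrt{c_j}=O(\sqrt b\,\beta)$. Adding the contributions proves the load bounds of Theorem IV.1 for $r\le r_0$. At $r=r_0$ we have $\beta\le2$. This gives the bounds for larger $r$, and also the last claim of the theorem.

The same count shows that, with the coarse round and $r=r_0$, each leaf solves Eq. (5) only $O(\sqrt b)$ times.

## VI. Conclusions

The proximal step of [2], and hence each inner ADMM iteration of that solver, can be carried out in triply logarithmically many rounds. Its total traffic per link is that of a constant number of $b$-bit words, and at this traffic the round count is optimal. Our results are theoretical and do not change the number of ADMM iterations. Two questions remain: whether the term $b\beta L$ in Theorem IV.1(a) is necessary when $\beta<L$, and what the optimal dependence on $p$ is.

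## Appendix A: Proof of Accuracy in Theorem IV.1

We derive the accuracy claim from two lemmas, whose proofs follow it.

### A. Proof of Eq. (3)

**Lemma A.1.** *For all $i$, all $t\in\mathbb R$, and all $n\ge0$,*

$$0\le D_i\le F_i/8,\qquad |D_i^{(n)}|\le n!\,D_i,\qquad 0\le\tfrac{d}{dt}u_i(s(t))\le w_i/8 .$$

*Consequently $|\sigma_i'|\le\sigma_i$, and so $\sigma_i(t')\le e^{|t-t'|}\sigma_i(t)$.*

**Lemma A.2.** *For $t\in[0,N]$, we have $|F(t)-1|\ge\frac14\min(1,|t-t^*|)\,\sigma(t)$.*

Suppose that $t^*\in I$ and that

$$|\tilde F(t)-F(t)|\le\tfrac18\min(1,\delta)\,\sigma(t)\qquad\text{for all }t\in I\cap\delta\mathbb Z. \tag{9}$$

By Lemma A.2 and the monotonicity of $F$, we have $\tilde F>1$ at grid points below $t^*-\delta$, and $\tilde F<1$ at grid points above $t^*+\delta$. Eq. (7) then forces $t^*\in[t-\delta,t+2\delta]$. So Shrink$(\delta)$ keeps $t^*$ in $I$ and leaves $\delta\le|I|\le3\delta$. The grids are nested, so the new endpoints lie on the next grid.

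We now verify Eq. (9) in every round. In the coarse round it follows from Eq. (8), since $h2^{-L-2}\le\frac18$.

In round $j$, let $\delta=2^{-a_j}$ and let $\ell$ be the length of a piece. Either $j=1$ and $\ell=\frac12$, or $\ell\le3\cdot2^{-a_{j-1}}\le2^{-a_{j-1}/2}$. In both cases,

$$\ell\le\tfrac12,\qquad \ell^n\le\delta/16,\qquad 2\le n\le a_j+4.$$

By Lemma A.1, interpolating the exact values of $F$ gives, at any point $t$ of the piece, an error of at most

$$\frac{\ell^n}{n!}\max|F^{(n)}|\le\frac{\ell^n}{n}e^{1/2}\sigma(t)\le\frac{\delta}{16}\sigma(t).$$

For the nodes $0,\dots,n-1$, the $k$-th Lagrange polynomial is bounded on $[0,n-1]$ by $\binom{n-1}{k}$, because its numerator is at most $(n-1)!$ in absolute value. Errors in the data are therefore amplified by at most $2^{n-1}$. By Eq. (8), they contribute at most

$$2^{n-1}\,h2^{-m}\,e^{1/2}\sigma(t)\le2^{\,n-2a_j-9}\sigma(t)\le\frac\delta{16}\sigma(t).$$

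This proves Eq. (9).

At termination, $|I|\le3\cdot2^{-b-3}\le\varepsilon$. By Lemma A.1, the output is within $\varepsilon R/8$ of $\boldsymbol u(s(t^*))$ in the $p$-norm.

If $F(t^*)=1$, then $\|\boldsymbol w\|_q>1$, because $F_i=(w_i-u_i)^q$. Theorem III.1 gives $\boldsymbol u(s(t^*))=\hat{\boldsymbol u}$.

Otherwise $t^*=0$ and $F(0)<1$, so $\|\boldsymbol u(s(0))\|_p<s(0)=\varepsilon R/4$. Also, either $\hat{\boldsymbol u}=\boldsymbol 0$ or, by monotonicity, $\|\hat{\boldsymbol u}\|_p=s^*<s(0)$. The total error is at most $\varepsilon R/8+\varepsilon R/2$. □

### B. Proof of Lemma A.1

The case $w_i=0$ is trivial. Otherwise, write

$$u=u_i(s),\qquad v=w_i-u=(u/s)^{p-1},\qquad\kappa=\frac{u}{u+(p-1)v}\in(0,1).$$

Let a dot denote $d/d\ln s=8p\,d/dt$. Differentiating Eq. (5) gives $\dot u=(1-\kappa)u$ and $\dot v=-(p-1)\kappa v$. Hence $\dot F_i=-p\kappa F_i$, that is,

$$D_i=\kappa F_i/8. \tag{10}$$

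This proves the first and third bounds.

Taking the logarithmic derivative of $\kappa/(1-\kappa)=u/((p-1)v)$, we obtain $\dot\kappa=Q(\kappa)$, and then $\dot D_i=P_1(\kappa)D_i$, where

$$Q(\kappa)=\kappa(1-\kappa)\big(1+(p-2)\kappa\big),\qquad P_1(\kappa)=1-3\kappa-(p-2)\kappa^2.$$

The $n$-th dotted derivative of $D_i$ is therefore $P_n(\kappa)D_i$, where $P_0=1$, $P_{n+1}=P_1P_n+QP_n'$, and $\deg P_n\le2n$.

Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. Then $\|P_1\|=4+|p-2|\le5p$ and $\|Q\|=1+|p-3|+|p-2|\le4p$. So

$$\|P_{n+1}\|\le(5p+8pn)\|P_n\|\le8p(n+1)\|P_n\|.$$

Thus $|P_n(\kappa)|\le(8p)^nn!$, which is the second bound. Finally, $|\sigma_i'|\le D_i+2^{-b-6}F_i/8\le\sigma_i$. □

### C. Proof of Lemma A.2

If $F(t)<\frac12$, then $\sigma(t)\le\frac1{16}+\frac1{64}<|F(t)-1|$, and we are done. Assume $F(t)\ge\frac12$. Hölder's inequality, over the support of $\boldsymbol w$, gives

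$$\sum_iu_i^p\le\Big(\sum_i\frac{u_i^{p+1}}{w_i}\Big)^{\frac p{p+1}}\Big(\sum_iw_i^p\Big)^{\frac1{p+1}}.$$

In Eq. (10) we have $\kappa\ge u_i/(pw_i)$. Using also $2^{-b}\le(\varepsilon/4)^p\le\varepsilon/(4p)$, we get

$$D\ge\frac1{8ps^p}\sum_i\frac{u_i^{p+1}}{w_i}\ge\frac{s\,F^{1+1/p}}{8pR}\ge\frac{2^{-b}}8F^{1+1/p}\ge\frac{2^{-b}}{48}(F+1).$$

Hence $\sigma(t)\le2D(t)$.

Either $F(t^*)=1$, or $t^*=0$ and $F(t)\le F(t^*)<1$. In both cases $|F(t)-1|\ge|F(t)-F(t^*)|$. Let $\Delta=\min(1,|t-t^*|)$. Since $|D'|\le D$,

$$|F(t)-F(t^*)|\ge D(t)\int_0^\Delta e^{-x}dx\ge\frac{\Delta D(t)}2\ge\frac{\Delta\sigma(t)}4.\qquad\square$$

## Appendix B: Proof of Theorem IV.2

Here $c,C$ denote positive constants that depend only on $p$ and $\alpha$ and may change from line to line. We set $W=\lfloor c_1\ln(1/\varepsilon)\rfloor$, where $c_1>0$ is a small constant fixed in Lemma B.4. Thus $W=\Theta(b)$, and we may assume that $W$ is large. We deduce the theorem from five lemmas and then prove them.

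### A. Proof of the Theorem

Let $y(z)\in(0,1)$ solve $y+e^zy^{q-1}=1$, and put $\Phi=y^q$ and $\phi=-\Phi'$. For $w_i>0$, Eq. (5) yields

$$u_i(s)=w_i(1-y(z)),\qquad (u_i(s)/s)^p=w_i^q\,\Phi(z),\qquad z=\ln s+(q-2)\ln w_i. \tag{11}$$

When $q\ne2$, different coordinates therefore contribute different translates of $\Phi$.

**Lemma B.1.** *The function $\phi$ is a probability density with $\phi(z)\le Ce^{-|z|}$. Its Fourier transform satisfies $|\hat\phi(\xi)|\ge ce^{-\pi q|\xi|/2}$.*

For independent standard Gaussians $Z_n$, define

$$\zeta(z)=c_0\operatorname{sech}z\sum_{n\ge0}Z_n\tanh^nz,\qquad\eta=\zeta*\phi .$$

The process $\zeta$ is stationary, with covariance $c_0^2\operatorname{sech}(z-z')$. Termwise estimation shows that $\mathbb E\sup_{[0,1]}(|\zeta|+|\zeta'|)$ is finite. We choose $c_0>0$ so that it is at most $\frac18$.

**Lemma B.2.** *There is an event $\mathcal G$, determined by $\zeta$ and of probability at least $2^{-2W-5}$, on which $|\zeta(z)|+|\zeta'(z)|$ is at most $\frac14$ for $|z|\le W$ and at most $(1+|z|)^2$ for all $z$.*

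Let $J=[-W/2,W/2]$. By Lemma B.1,

$$\int_{|z|>W}(1+|z|)^2\phi(x-z)\,dz\le CW^2e^{-W/2}\qquad\text{for }x\in J. \tag{12}$$

So, on $\mathcal G$, we have $|\eta|\le\frac12$ and $|\eta'|\le\frac12$ throughout $J$.

Let $\theta$ be uniform on $[-W/4,W/4]$ and independent of $\zeta$. Let $\pi$ be the law of $(\theta,\zeta)$ conditioned on $\mathcal G$. We refer to such a pair by its *curve*

$$f(x)=\theta-x+\eta(x).$$

In the *crossing problem*, Alice and Bob receive independent curves $f,g\sim\pi$ and exchange messages simultaneously in each round. On $J$, the sum $f+g$ has slope in $[-3,-1]$. It has a unique zero $X(f,g)$ there, and $|X|\le W/4+\frac12$. If everything except Bob's $\theta$ is fixed, the slope bound shows that

$$X(f,g)\text{ has density at most }6/W. \tag{13}$$

We measure closeness through the potential

$$\psi(t)=\ln\coth(\omega|t|),\qquad\omega=1/(2q+1).$$

It is positive, integrable, and decreasing in $|t|$, and $\psi(t)\ge\ln\frac1{\omega|t|}$.

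**Lemma B.3.** *There is a constant $C_1>0$ such that, for all $K\ge1$ and all real $x_1,\dots,x_K$ and $v_1,\dots,v_K$, the unconditioned process satisfies*

$$\mathbb E\exp\Big(\frac12\sum_{i}\psi\Big(\frac{\eta(x_i)-v_i}{3}\Big)\Big)\le\exp\Big(C_1K+\sum_{i<l}\psi(x_i-x_l)\Big).$$

**Lemma B.4.** *If $c_1$ is small enough, an algorithm as in Theorem IV.2 with load $T$ yields a deterministic $r$-round protocol for the crossing problem with at most $4^T$ transcripts. With probability at least $2/3$, Alice's final estimate is within $\delta_0=2e^{-W/4}$ of $X(f,g)$.*

Fix this protocol. For a given $f$, Alice's estimate takes at most $4^T$ values. By Eq. (13), $\frac23\le4^T\cdot12\delta_0/W$, and so

$$T\ge W/6. \tag{14}$$

The inputs producing a given transcript of the first $j$ rounds form a rectangle $\mathcal A_j\times\mathcal B_j$. Draw $f,g\sim\pi$ and run $j$ rounds. Then draw fresh curves $\bar f\sim\pi(\cdot\mid\mathcal A_j)$ and $\bar g\sim\pi(\cdot\mid\mathcal B_j)$. Define the *energy*

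$$E_j=\max\Big\{\mathbb E\,\psi\big(X(f,g)-X(f,\bar g)\big),\ \ \mathbb E\,\psi\big(X(f,g)-X(\bar f,g)\big)\Big\}. \tag{15}$$

Informally, $E_j$ is the number of digits of the crossing that a party knows after $j$ rounds.

**Lemma B.5.** *Let $H=(2T+2W+5)\ln2$. For all $j<r$ and all integers $K\ge1$,*

$$E_{j+1}\le 2H/K+2C_1+(K-1)E_j.$$

By Eq. (13), $E_0\le U_0:=C_0/W$, where $C_0=\max(1,6\int\psi)$. Suppose that $E_j\le U_j$ with $U_j\ge1/W$, so that $HU_j\ge1$. Taking $K=\lceil\sqrt{H/U_j}\rceil$ in Lemma B.5 gives

$$E_{j+1}\le3\sqrt{HU_j}+2C_1\le\sqrt{\Lambda U_j}=:U_{j+1},\qquad\Lambda=(3+2C_1)^2H.$$

Since $U_{j+1}\ge1$, the induction continues, and

$$E_r\le\Lambda^{1-2^{-r}}(C_0/W)^{2^{-r}}. \tag{16}$$

Given $f$ and the final transcript, Alice's estimate is fixed, while $g$ and $\bar g$ are independent and identically distributed. By Jensen's inequality, the estimate is within $\delta_0$ of both $X(f,g)$ and $X(f,\bar g)$ with probability at least $\frac49$. Hence $E_r\ge\frac49\psi(2\delta_0)\ge W/10$. Comparing with Eq. (16),

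$$\Lambda\ge\frac{W^{(2^r+1)/(2^r-1)}}{100\,C_0}.$$

Eq. (14) gives $\Lambda\le CT$. Since $W=\Theta(b)$ and the exponent lies in $[1,3]$, the theorem follows. □

### B. Proof of Lemma B.1

The function $\Phi$ decreases from $1$ to $0$, so $\phi$ is a density. From $z=\ln(1-y)-(q-1)\ln y$ we get

$$-y'=\frac{y(1-y)}{y+(q-1)(1-y)}. \tag{17}$$

Thus $\phi\le Cy^q(1-y)$. The defining equation gives $1-y\le e^z$ and $y^q\le e^{-pz}$, which proves the tail bound.

Changing variables from $z$ to $y$ gives a beta integral:

$$\hat\phi(\xi)=\int_0^1\big((1-y)y^{1-q}\big)^{\mathrm i\xi}\,qy^{q-1}dy=\frac{q\,\Gamma(1+\mathrm i\xi)\,\Gamma(q-\mathrm i(q-1)\xi)}{\Gamma(q+1-\mathrm i(q-2)\xi)}.$$

The denominator has modulus at most $\Gamma(q+1)$. For fixed $a\ge1$, Stirling's formula and the absence of zeros of $\Gamma$ give $|\Gamma(a+\mathrm i\xi)|\ge c\,e^{-\pi|\xi|/2}$. Applying this to both factors in the numerator completes the proof. □

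### C. Proof of Lemma B.2

The Gaussian correlation inequality [16], [17, Thm. 2] states the following. For a centered Gaussian vector $(G_i)$, positive numbers $t_i$, and disjoint finite index sets $S,S'$,

$$\mathbb P(|G_i|\le t_i\ \forall i\in S\cup S')\ge\mathbb P(|G_i|\le t_i\ \forall i\in S)\ \mathbb P(|G_i|\le t_i\ \forall i\in S').$$

By induction and monotone limits, it extends to countably many countable index sets.

For $n\in\mathbb Z$, put $j_n=\max(1,|n|-W)$. Let $\mathcal G_n$ be the event that $|\zeta|+|\zeta'|\le j_n^2/4$ on $[n,n+1]$. It is the intersection of the events $|\zeta(z)\pm\zeta'(z)|\le j_n^2/4$ over rational $z$ in this interval. By stationarity and Markov's inequality, $\mathbb P(\mathcal G_n)\ge1-1/(2j_n^2)$.

The event $\mathcal G=\bigcap_n\mathcal G_n$ implies the stated bounds, and

$$\mathbb P(\mathcal G)\ge2^{-(2W+3)}\prod_{j\ge2}(1-j^{-2})^2=2^{-2W-5}.\qquad\square$$

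### D. Proof of Lemma B.3

We may assume that the $x_i$ are distinct, as otherwise the right side is infinite. For $a>0$, the covariance $\operatorname{sech}(at)$ has spectral density $\frac1{2a}\operatorname{sech}\frac{\pi\xi}{2a}$. By Lemma B.1, the spectral density of $\eta$ satisfies

$$\frac{c_0^2}2\operatorname{sech}\Big(\frac{\pi\xi}2\Big)|\hat\phi(\xi)|^2\ge c\,e^{-\pi(q+1/2)|\xi|}\ge\frac{c'}{2\omega}\operatorname{sech}\frac{\pi\xi}{2\omega}$$

for some $c'>0$. For $S\subseteq\{1,\dots,K\}$, the covariance matrix of $(\eta(x_i))_{i\in S}$ therefore dominates $c'[\operatorname{sech}\omega(x_i-x_l)]_{i,l\in S}$ in the semidefinite order. Cauchy's determinant formula, applied to the numbers $e^{2\omega x_i}$, gives

$$\det[\operatorname{sech}\omega(x_i-x_l)]_{i,l\in S}=\prod_{i<l\text{ in }S}\tanh^2\omega(x_i-x_l).$$

Put $\Psi=\sum_{1\le i<l\le K}\psi(x_i-x_l)$. Since $\psi\ge0$, the Gaussian vector $(\eta(x_i))_{i\in S}$ has density at most $C^{|S|}e^\Psi$.

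The function $\chi(t)=e^{\psi(t/3)/2}-1$ is nonnegative and integrable, as it is $O(|t|^{-1/2})$ near zero and decays exponentially. Expanding the product,

$$\mathbb E\prod_i\big(1+\chi(\eta(x_i)-v_i)\big)\le\sum_S(C\|\chi\|_1)^{|S|}e^\Psi=(1+C\|\chi\|_1)^Ke^\Psi.\qquad\square$$

### E. Proof of Lemma B.4

**Encoding a curve.** Let $\gamma=q/(q-2)$, $A=2|\gamma|+1$, and $z_0=(|\gamma|+1)W/\gamma$. To a position $z\in[-W,W]$ we associate the coordinate value $w(z)=\exp(-(z+z_0)/(q-2))$. Then

$$e^{-AW}\le w(z)^q\le e^{-W}. \tag{18}$$

Write $x=\ln s-z_0$. By Eq. (11), this coordinate contributes $w(z)^q\,\Phi(x-z)$ to $\|\boldsymbol u(s)\|_p^p/s^p$.

Let $\mu=\int z\phi(z)dz$. Given $(\theta,\zeta)$ with curve $f$, Alice forms

$$M(z)=\frac12+\frac{\theta-z-\mu+\zeta(z)}{4W},\qquad\text{so that}\qquad M*\phi=\frac12+\frac f{4W}.$$

On $[-W,W]$, the function $M$ is decreasing and takes values in $(0,1)$. She sets $S_0=0$ and, for $i=1,2,\dots$ as long as $S_{i-1}\le M(-W)$,

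$$z_i=\max\{z\in[-W,W]:M(z)\ge S_{i-1}\},\qquad S_i=S_{i-1}+w(z_i)^q.$$

Her coordinates are the numbers $w(z_i)$, $i\ge1$, padded with zeros. Note that $z_1=W$. By Eq. (18), at most $1+e^{AW}$ of her coordinates are nonzero. Bob encodes $g$ in the same way.

Let $\tilde M(z)=\sum_{i\ge1:\,z_i\ge z}w(z_i)^q$, which lies in $[0,2]$. For $|z|\le W$, we have $z_i\ge z$ exactly when $S_{i-1}\le M(z)$. Hence $M(z)<\tilde M(z)\le M(z)+e^{-W}$ there. Alice's total contribution is

$$\sum_{i\ge1}w(z_i)^q\,\Phi(x-z_i)=(\tilde M*\phi)(x).$$

By Eq. (12), it is within $e^{-W/3}$ of $(M*\phi)(x)$ for $x\in J$. Adding Bob's contribution,

$$\Big|\frac{\|\boldsymbol u(s)\|_p^p}{s^p}-1-\frac{f(x)+g(x)}{4W}\Big|\le2e^{-W/3}\qquad\text{for }x\in J.$$

The slope of $f+g$ is at most $-1$. So $\|\boldsymbol u(s)\|_p=s$ at some point $x^*$ with $|x^*-X(f,g)|\le e^{-W/4}$. By Theorem III.1 and Eq. (11), Alice's first coordinate of the optimum is

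$$\hat u_1=w(W)\big(1-y(x^*-W)\big). \tag{19}$$

**Decoding.** For $x\in J$, we have $y(x-W)\ge y(0)$ and $1-y(x-W)\ge ce^{-3W/2}$. By Eqs. (17) and (18), the right side of Eq. (19), as a function of $x^*$, has derivative at least $e^{-C_2W}$ on $J$. Here $C_2$ depends only on $p$. Choose $c_1$ so small that

$$2+2e^{AW}\le\min(\varepsilon^{-\alpha},\varepsilon^{-1/2}),\qquad 2\varepsilon^{1/2}e^{C_2W}\le e^{-W/4}.$$

Each party's coordinates then fit in one subtree of the driver. At most $R$ coordinates are nonzero, and all lie in $[0,1]$, so $\|\boldsymbol w\|_p\le R$.

The parties round their coordinates down to multiples of $2^{-b}$ before running the algorithm. Proximal operators are nonexpansive in the Euclidean norm, so this changes $\hat u_1$ by at most $2^{-b}R\le\varepsilon R$. A successful run therefore gives Alice the value (19) within $2\varepsilon R=2\varepsilon^{1/2}$. She projects this value onto the image of $J$ under the map in Eq. (19) and inverts the map. This recovers $x^*$ within $e^{-W/4}$, and hence $X(f,g)$ within $\delta_0$.

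**Simulation.** By averaging, fix the random bits so that the success probability over $f,g\sim\pi$ is at least $2/3$. Each party simulates its own subtree. In each round, they exchange the two messages addressed to the driver, from which both compute the broadcast. Complete transcripts form a prefix-free set of strings of length at most $2T$, so there are at most $4^T$ of them. □

### F. Proof of Lemma B.5

By symmetry, it suffices to bound the first expectation in Eq. (15) at time $j+1$.

Draw a transcript of the first $j$ rounds. Given it, draw independently

$$g\sim\pi(\cdot\mid\mathcal B_j),\qquad f_1,\dots,f_K\sim\pi(\cdot\mid\mathcal A_j).$$

Bob's next message depends only on $g$ and this transcript. Hence the set $\mathcal B_{j+1}$ is the same for all pairs $(f_i,g)$. Draw a fresh $\bar g\sim\pi(\cdot\mid\mathcal B_{j+1})$, and put $x_i=X(f_i,g)$ and $\bar x_i=X(f_i,\bar g)$.

For every $i$, the quantity $E:=\mathbb E\,\psi(x_i-\bar x_i)$ is the expectation we wish to bound. For $i\ne l$, the quantity $\mathbb E\,\psi(x_i-x_l)$ is the second expectation in Eq. (15) at time $j$, so it is at most $E_j$.

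Since $(f_i+g)(x_i)=0=(f_i+\bar g)(\bar x_i)$, we have

$$|\bar g(x_i)-g(x_i)|=|(f_i+\bar g)(x_i)|\le3|x_i-\bar x_i|.$$

Therefore $\psi(x_i-\bar x_i)\le\psi\big((\bar g(x_i)-g(x_i))/3\big)$.

Now fix everything except $\bar g$. Its law is the unconditioned law of $(\theta,\zeta)$, conditioned on an event of probability $\mathbb P(\mathcal G)\,\pi(\mathcal B_{j+1})$. Jensen's inequality and Lemma B.3, applied for each value of $\theta$, give

$$\begin{aligned}\frac12\sum_i\mathbb E_{\bar g}\,\psi(x_i-\bar x_i)&\le\ln\mathbb E_{\bar g}\exp\Big(\frac12\sum_i\psi\Big(\frac{\bar g(x_i)-g(x_i)}3\Big)\Big)\\&\le\ln\frac1{\mathbb P(\mathcal G)\,\pi(\mathcal B_{j+1})}+C_1K+\sum_{i<l}\psi(x_i-x_l).\end{aligned}$$

A transcript of $j+1$ rounds has probability $\pi(\mathcal A_{j+1})\,\pi(\mathcal B_{j+1})\le\pi(\mathcal B_{j+1})$. Thus $\mathbb E\ln(1/\pi(\mathcal B_{j+1}))$ is at most the entropy of the transcript, which is at most $2T\ln2$. Taking expectations and using Lemma B.2,

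$$\frac K2E\le H+C_1K+\binom K2E_j .$$

Dividing by $K/2$ proves the lemma. □

## Appendix C: Proof of Lemma V.1

For a node $\nu$, let $F_\nu$ and $\sigma_\nu$ be the sums of $F_i$ and $\sigma_i$ over the leaves below it. We claim that a non-root node of height $j-1$ sends a pair $(\tilde X,\tilde Y)$ with

$$0\le F_\nu(t)-\tilde X\le j2^{-m}\sigma_\nu(t),\qquad0\le\sigma_\nu(t)-\tilde Y\le j2^{-m}\sigma_\nu(t). \tag{20}$$

By induction, its pair $(X,Y)$ before rounding satisfies these bounds with $j-1$ in place of $j$. Since $j\le h$ and $h2^{-m}\le\frac12$, we get $\sigma_\nu(t)/2\le Y\le\sigma_\nu(t)$. Therefore

$$\sigma_\nu(t)/4<2^k\le\sigma_\nu(t). \tag{21}$$

Rounding loses less than $2^{k-m}\le2^{-m}\sigma_\nu(t)$, which proves Eq. (20). Summing over the children of the driver gives Eq. (8).

A message is determined by the three integers $k$, $2^{m-k}\tilde X$, and $2^{m-k}\tilde Y$.

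- The third is less than $2^{m+1}$.
- The second is at most $2^{m+b+8}$, by Eq. (21) and $F_\nu\le2^{b+6}\sigma_\nu$.
- The first satisfies $|k|\le b+h+8$, because $2^{-b-6}/d\le\sigma_\nu\le2^b$ and $d\le2^h$.

As $m\ge\log_2h$, a total of $O(b+m)$ bits suffices.

Finally, suppose that the parent knows the values $k_0$ and $\tilde X_0$ sent at $t_0$, and let $\Delta=|t-t_0|$. Lemma A.1 and Eq. (21) give $|k-k_0|\le2+\Delta/\ln2$. Since $|F_\nu'|\le\sigma_\nu$, they also give, together with Eq. (20),

$$|\tilde X-\tilde X_0|\le\tfrac12\sigma_\nu(t)+\tfrac12\sigma_\nu(t_0)+(e^\Delta-1)\sigma_\nu(t)\le8e^\Delta2^k.$$

The node sends the three integers

$$k-k_0,\qquad 2^{m-k}\tilde X-\lfloor2^{m-k}\tilde X_0\rfloor,\qquad 2^{m-k}\tilde Y.$$

They fit in fields of $O(m+\Delta)$ bits, whose lengths both ends of the link know in advance. □

## References

[1] J. Bento and S. Ioannidis, "A family of tractable graph metrics," *Applied Network Science*, vol. 4, art. 107, 2019.

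[2] A. Moharrer, J. Gao, S. Wang, J. Bento, and S. Ioannidis, "Massively distributed graph distances," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 6, 2020.

[3] J. Liu and J. Ye, "Efficient $\ell_1/\ell_q$ norm regularization," arXiv:1009.4766, 2010.

[4] S. Sra, "Fast projections onto mixed-norm balls with applications," *Data Mining and Knowledge Discovery*, vol. 25, no. 2, pp. 358–377, 2012.

[5] Á. Barbero and S. Sra, "Modular proximal optimization for multidimensional total-variation regularization," *Journal of Machine Learning Research*, vol. 19, 2018.

[6] J.-H. Won, K. Lange, and J. Xu, "A unified analysis of convex and non-convex $\ell_p$-ball projection problems," arXiv:2203.00564, 2022.

[7] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, pp. 231–243, 1987.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

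[9] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *PODS*, 2019.

[10] R. P. Brent, "Multiple-precision zero-finding methods and the complexity of elementary function evaluation," in *Analytic Computational Complexity*. Academic Press, 1976.

[11] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, no. 2, pp. 3–86, 1959.

[12] L. G. Valiant, "Parallelism in comparison problems," *SIAM Journal on Computing*, vol. 4, no. 3, pp. 348–355, 1975.

[13] R. Häggkvist and P. Hell, "Graphs and parallel comparison algorithms," *Congressus Numerantium*, vol. 29, 1980.

[14] A. Dembo, B. Poonen, Q.-M. Shao, and O. Zeitouni, "Random polynomials having few or no real zeros," *Journal of the American Mathematical Society*, vol. 15, pp. 857–892, 2002.

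[15] S. Matsumoto and T. Shirai, "Correlation functions for zeros of a Gaussian power series and Pfaffians," arXiv:1212.6108, 2012.

[16] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," *Far East Journal of Theoretical Statistics*, vol. 48, pp. 139–145, 2014.

[17] R. Latała and D. Matlak, "Royen's proof of the Gaussian correlation inequality," arXiv:1512.08776, 2015.
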